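\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand\ba{\mathbf{a}}
\newcommand\bg{\mathbf{g}}
\newcommand\bk{\mathbf{k}}
\newcommand\bn{\mathbf{n}}
\newcommand\bq{\mathbf{q}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bA{\mathbf{A}}
\newcommand\bC{\mathbf{C}}
\newcommand\bK{\mathbf{K}}
\newcommand\bR{\mathbf{R}}
\newcommand\bzero{\mathbf{0}}
\newcommand\bone{\mathbf{1}}
\newcommand\bphi{\boldsymbol{\phi}}
\newcommand\bpsi{\boldsymbol{\psi}}
\newcommand\bdel{\boldsymbol{\delta}}
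\newcommand\bth{\boldsymbol{\theta}}
\newcommand\blam{\boldsymbol{\lambda}}
\newcommand\tbphi{\tilde{\boldsymbol{\phi}}}
\newcommand\tbpsi{\tilde{\boldsymbol{\psi}}}
\newcommand\tbdel{\tilde{\boldsymbol{\delta}}}
\newcommand\mcB{\mathcal{B}}
\newcommand\mcE{\mathcal{E}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcH{\mathcal{H}}
\newcommand\mcS{\mathcal{S}}
\newcommand\mcT{\mathcal{T}}
\newcommand\mcZ{\mathcal{Z}}

\title{\LARGE \bf Natural Gas Flow Relaxation:\\
Worst-Case Gap and Limits of Exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gas flow solver of Singh and Kekatos relaxes the Weymouth equations to a mixed-integer second-order cone program (MI-SOCP) and minimizes the sum of absolute pressure drops. With no compressors in cycles, it is exact whenever cycles do not overlap. This work asks how far its optimum can fall below the physical value when they do. The worst-case ratio between the two is determined for every topology by a finite combinatorial formula. On a meshed network the ratio is at most $b/2$, where $b$ is the size of the largest minimal cut, and it equals $b/2$ once a single junction is inserted. The known exactness guarantee corresponds to $b=2$. It is further shown that no other function of the pressures, chosen without knowing frictions and injections, is exact on a larger class of simple graphs. For individual instances, one linear system provides a certificate of exactness. In general though, it is NP-hard to tell exact instances with $P$ pipes from instances with ratio at least $P^{1-\epsilon}$, even when the gas flow solution is given.
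\end{abstract}

\section{Introduction}
Steady-state flows and pressures in a natural gas network (GN) are coupled by the non-convex Weymouth equations. A common remedy assigns a binary variable to each flow direction and allows the pressure drop to exceed the frictional one~\cite{misra}, \cite{borraz}. The resulting MI-SOCP needs no initialization, but its solutions may violate the physics~\cite{raheli}. To solve the \emph{gas flow} (GF) equations through this relaxation, Singh and Kekatos~\cite{SK1} minimize the sum of absolute pressure drops, a penalty they had introduced for water networks~\cite{SK4}. This cost involves neither frictions nor injections. It nonetheless returns the GF solution for all such data, provided no compressor lies in a cycle and the GN is a \emph{cactus}, meaning that no edge lies in two cycles.

Little is known about this cost beyond cacti. Reference~\cite{SK2} admits compressors in cycles, yet still requires a cactus. The tests in \cite{SK1}, \cite{SK2} report exactness on overlapping cycles too. On the other hand, reference~\cite{SK3} gives a numerical counterexample on a four-node water network, and points to the disparity of its pipe coefficients. To our knowledge, there is no bound on how large a failure can be, no description of the topologies that allow one, and no exactness guarantee for this cost on overlapping cycles.

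Since a relaxed pipe acts as a pipe with increased friction, the question is one of monotonicity. Dissipated power is known to be monotone in the frictions~\cite{calvert}, and the GF problem without compressors can be solved by convex energy minimization~\cite{SK2}. The cost studied here is instead an $\ell_1$-norm. Such norms have been analyzed for linear networks with given conductances in oblivious routing~\cite{kelner}, whereas we need the worst case over all data of a nonlinear network. Regarding complexity, potential-based flow problems with switches and potential bounds are NP-hard~\cite{gross}, but this does not settle the problem at hand, which has no potential bounds.

This work makes three contributions. Section~\ref{sec:gap} computes, for every topology without compressors in cycles, the worst-case ratio between the physical and the relaxed cost, and derives the sharp bound $b/2$. Section~\ref{subsec:top} identifies all topologies on which the solver is always exact, and proves that no data-independent cost on pressures can go beyond cacti, up to parallel pipes. Section~\ref{subsec:inst} gives an exactness certificate for arbitrary meshes, and proves that deciding exactness is coNP-hard.

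\emph{Notation}: Boldface denotes vectors and matrices, and $\odot$ the entrywise product. Vector inequalities are entrywise. For a node set $\mcS$, vector $\bone_\mcS$ is its indicator and $q(\mcS):=\sum_{n\in\mcS}q_n$.

\section{Gas Flow Problem and its Relaxation}\label{sec:model}
We adopt the model of \cite{SK1}. A GN is a connected directed graph $\mcG$ with $N$ nodes and $P$ edges, each edge being a lossy pipe or an ideal compressor. Parallel pipes are allowed, and there is at least one pipe. The row of the incidence matrix $\bA$ for edge $\ell=(m,n)$ has $+1$ at $m$ and $-1$ at $n$. Let $\bphi$ collect the flows, $\bq$ the injections, and $\bpsi$ the squared pressures, henceforth called pressures. The pressure at one reference node is fixed to a positive value. With $\bdel:=\bA\bpsi$, the GF equations read
\begin{subequations}\label{eq:gf}
\begin{align}
&\bA^\top\bphi=\bq\label{eq:mass}\\
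&\psi_n=\alpha_\ell\psi_m,~\phi_\ell\geq0&&\text{for compressors }\ell=(m,n)\label{eq:comp}\\
&\delta_\ell=a_\ell\phi_\ell|\phi_\ell|&&\text{for pipes }\ell\label{eq:wey}
\end{align}
\end{subequations}
with $a_\ell,\alpha_\ell>0$. An \emph{instance} is a choice of $(\ba,\bq)$ for which \eqref{eq:gf} has a solution with $\bpsi\geq\bzero$. That solution is unique~\cite[Th.~1]{SK1} and will be denoted by $(\bphi,\bpsi)$.

The relaxation requires of each pipe that either $\tilde\phi_\ell\geq0$ and $\tilde\delta_\ell\geq a_\ell\tilde\phi_\ell^2$, or $\tilde\phi_\ell\leq0$ and $\tilde\delta_\ell\leq-a_\ell\tilde\phi_\ell^2$. Equivalently,
\begin{equation}\label{eq:relax}
a_\ell\tilde\phi_\ell|\tilde\phi_\ell|=\theta_\ell\tilde\delta_\ell\quad\text{for some }\theta_\ell\in[0,1].
\end{equation}
Note that a pipe without flow may sustain any drop. Reference \cite{SK1} encodes this disjunction using a large constant $M$; we work with the disjunction itself. Keeping its label from \cite{SK1}, the solver is
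\begin{align}\label{eq:G2}
r^\star:=\min~&~r(\tbpsi):=\sum_{\text{pipes }\ell}|\tilde\delta_\ell|\tag{G2}\\
\mathrm{s.to}~&~(\tbphi,\tbpsi)\text{ satisfies }\eqref{eq:mass},\eqref{eq:comp},\eqref{eq:relax}.\nonumber
\end{align}
It is \emph{exact} on an instance if $(\bphi,\bpsi)$ is its unique minimizer. Our object of study is defined next.

\begin{definition}
The \emph{gap} $\rho(\mcG)$ is the supremum of $r(\bpsi)/r^\star$ over all instances on $\mcG$ with $r(\bpsi)>0$.
\end{definition}

We retain the first assumption of \cite{SK1} throughout, except in Remark~\ref{re:comp}, and drop the cactus assumption.

\begin{assumption}\label{as:1}
No compressor lies in a cycle of $\mcG$.
\end{assumption}

A \emph{block} is a maximal connected subgraph having no cut node of its own. Any two edges of a block lie in a common cycle. A block without compressors is termed \emph{passive}. Under Assumption~\ref{as:1}, each compressor forms a block by itself, and its flow is fixed by $\bq$. Two flows satisfying \eqref{eq:mass} differ by a circulation, which restricts to a circulation on every block. Moreover, the drops on different passive blocks can be chosen independently, and together they determine all pressures. Hence \eqref{eq:G2} separates over the passive blocks.

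Conversely, an instance on a passive block $\mcB$ extends to $\mcG$ by giving zero flow to all other edges. Scaling flows by $\varepsilon$ and drops by $\varepsilon^2$ preserves \eqref{eq:wey}, \eqref{eq:relax}, and cost ratios. For small $\varepsilon$, it makes the pressures positive at any finitely many given points. Positivity can therefore be ignored in our constructions, and
\begin{equation}\label{eq:blocks}
\rho(\mcG)=\max_{\mcB\text{ passive}}\rho(\mcB).
\end{equation}

\section{Worst-Case Gap of the Relaxation}\label{sec:gap}
In view of \eqref{eq:blocks}, let $\bA$ now refer to a connected graph of pipes. Vectors in $\range(\bA)$ are called \emph{drop vectors}, and vectors in $\nullspace(\bA^\top)$ are the circulations.

Suppose a node set $\mcS$ and its complement are nonempty and both induce connected subgraphs. The pipes joining them form a minimal cut, or \emph{bond}, with \emph{bond vector} $\bz=\bA\bone_\mcS$ and size $\|\bz\|_1$. Deleting pipe $\ell$ from a spanning tree $\mcT$ leaves the two sides of a bond. Let $\bk^{\mcT,\ell}$ be its vector, signed to have $+1$ at $\ell$. For any $\bg$, the vector
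\begin{equation}\label{eq:K}
\bK_\mcT\bg:=\sum_{\ell\in\mcT}g_\ell\,\bk^{\mcT,\ell}
\end{equation}
is the unique drop vector that agrees with $\bg$ on $\mcT$.

The analysis uses three lemmas, all proved in the appendix. The first is classical~\cite{rock}.

\begin{lemma}\label{le:bond}
a) If $\psi_m>\psi_n$, some bond separates $m$ from $n$ so that each of its pipes has strictly higher pressure on the side of $m$.

b) Every drop vector is a combination $\bdel=\sum_i\mu_i\bz^i$ of bond vectors with $\mu_i>0$ and $\|\bdel\|_1=\sum_i\mu_i\|\bz^i\|_1$.
\end{lemma}

The second lemma recovers the physical drops from \emph{any} balanced flow: apply the Weymouth law along a spanning tree, and average over trees. It follows by applying Kirchhoff's tree formula~\cite{biggs}, \cite{bental} to the secant slopes of the pipe laws.

\begin{lemma}\label{le:avg}
Let $\bdel$ be the drop vector of the GF solution. Let $\bA^\top\tbphi=\bq$ and $g_\ell:=a_\ell\tilde\phi_\ell|\tilde\phi_\ell|$. There are weights $p_\mcT>0$, one per spanning tree and summing to one, such that
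\[\bdel=\sum_\mcT p_\mcT\bK_\mcT\bg.\]
\end{lemma}

The third lemma builds instances with prescribed physical and relaxed pressures.

\begin{lemma}\label{le:real}
Let $\bdel$ and $\tbdel$ be drop vectors, where $\bdel$ has no zero entry, and define $\mcE:=\{\ell:\tilde\delta_\ell/\delta_\ell>1\}$. Suppose some circulation $\bn$ satisfies $n_\ell\delta_\ell>0$ for all $\ell\notin\mcE$; this holds if $\mcE$ contains a spanning tree. Then, there is an instance whose GF solution has drops $\bdel$, and for which \eqref{eq:G2} has a feasible point with drops $\tbdel$.
\end{lemma}

These lemmas eliminate frictions, injections, and the nonlinearity from the gap.

\begin{theorem}\label{th:formula}
The gap of a passive block $\mcB$ is
\begin{equation}\label{eq:formula}
\rho(\mcB)=\max_{\bz,\mcT,\bth}\frac{\|\bK_\mcT(\bth\odot\bz)\|_1}{\|\bz\|_1}
\end{equation}
where $\bz$ ranges over bond vectors, $\mcT$ over spanning trees, and $\bth$ over binary vectors.
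\end{theorem}

\begin{proof}
Denote the maximum by $\bar\rho$. The numerator is convex in $\bth$, so $\bar\rho$ is unchanged if the entries of $\bth$ range over $[0,1]$. Take a feasible point of \eqref{eq:G2} with drops $\tbdel$, and let $\bth$ be as in \eqref{eq:relax}. Decompose $\tbdel=\sum_i\mu_i\bz^i$ per Lemma~\ref{le:bond}. Lemma~\ref{le:avg} with $\bg=\bth\odot\tbdel$ gives
\[\|\bdel\|_1\leq\sum_{\mcT,i}p_\mcT\mu_i\|\bK_\mcT(\bth\odot\bz^i)\|_1\leq\bar\rho\,\|\tbdel\|_1.\]
Hence $\rho(\mcB)\leq\bar\rho$.

For the converse, let $(\bz,\mcT,\bth)$ attain $\bar\rho$. Choose a drop vector $\tbdel$ close to $\bz$ and without zero entries. Each entry of $\bdel:=\bK_\mcT(\bth'\odot\tbdel)$ is then a nonzero linear function of $\bth'$. We can thus choose $\bth'$ close to $\bth$, with entries in $(0,1)$, so that $\bdel$ has no zero entry. Since $\tilde\delta_\ell/\delta_\ell=1/\theta_\ell'>1$ on $\mcT$, Lemma~\ref{le:real} provides an instance with $r(\bpsi)/r^\star\geq\|\bdel\|_1/\|\tbdel\|_1$. The last ratio can be made arbitrarily close to $\bar\rho$.
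\end{proof}

The next result shows that \eqref{eq:formula} is governed by the largest bond. A block with one pipe has gap $1$, and is left aside.

\begin{theorem}\label{th:bond}
Let $\mcB$ be a passive block with at least two pipes, whose largest and smallest bonds have sizes $b$ and $b_0$. Then
\begin{equation}\label{eq:bounds}
\frac{b}{2b_0}\leq\rho(\mcB)\leq\frac{b}{2}.
\end{equation}
If any pipe of a largest bond is split in two by a new node, the resulting block has the same $b$ and its gap equals $b/2$.
\end{theorem}

\begin{proof}
For the upper bound, fix $(\bz,\mcT,\bth)$ and define
\[u:=\sum_{\ell\in\mcT}\theta_\ell|z_\ell|,\qquad v:=\sum_{\ell\in\mcT}(1-\theta_\ell)|z_\ell|\]
so that $u+v\leq\|\bz\|_1$. If $u\leq\|\bz\|_1/2$, then \eqref{eq:K} yields $\|\bK_\mcT(\bth\odot\bz)\|_1\leq bu\leq\frac b2\|\bz\|_1$. Otherwise $v<\|\bz\|_1/2$. Since $\bK_\mcT\bz=\bz$, we can write
\[\bK_\mcT(\bth\odot\bz)=\bz-\sum_{\ell\in\mcT}(1-\theta_\ell)z_\ell\bk^{\mcT,\ell}.\]
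The subtraction lowers the $\ell_1$-norm on $\mcT$ by exactly $v$. It raises the norm off $\mcT$ by at most $(b-1)v$, because each $\bk^{\mcT,\ell}$ has at most $b-1$ nonzero entries there. The total is at most $\|\bz\|_1+(b-2)v\leq\frac b2\|\bz\|_1$, as $b\geq2$.

For the lower bounds, suppose the bonds $\bz$ and $\bz'$ share pipe $\ell$. Form $\mcT$ from $\ell$ and spanning trees of the two sides of $\bz'$, and let $\bth$ select only $\ell$. Then $\bK_\mcT(\bth\odot\bz)=\pm\bz'$, and so
\begin{equation}\label{eq:pair}
\rho(\mcB)\geq\|\bz'\|_1/\|\bz\|_1.
\end{equation}

The left inequality in \eqref{eq:bounds} follows once we show that every pipe $\ell$ lies in a bond of size at least $b/2$. Fix a largest bond. If it does not contain $\ell$, let $\mcS$ be the side holding both ends of $\ell$. Take a cycle through $\ell$ and a pipe of this bond. Following the cycle away from $\ell$ in both directions gives two disjoint paths in $\mcS$, each ending next to the complement of $\mcS$. Grow these paths into a partition of $\mcS$ into two connected sets. Each set is a side of a bond containing $\ell$, and these two bonds cover the largest one. One of them has size at least $b/2$.

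Finally, split a pipe of a largest bond. Its two halves form a bond of size $2$. All other bonds correspond to bonds of $\mcB$ of the same size, so $b$ is unchanged. Each half lies in a bond of size $b$, and \eqref{eq:pair} matches the upper bound.
\end{proof}

A simple planar block has a node of degree at most five, whose pipes form a bond. Its gap is thus always between $b/10$ and $b/2$.

\begin{remark}\label{re:identical}
Equal friction coefficients do not improve the bound. The data in the proofs of Lemma~\ref{le:real} and Theorem~\ref{th:formula} can be chosen rational, and then scaled so that all $a_\ell$ are integers. Replace each pipe $\ell$ by a chain of $a_\ell$ unit-friction pipes, and interpolate both pressure vectors linearly. Neither the two costs nor $b$ change. The ratio $b/2$ is thus approached on subdivisions of $\mcB$ made of identical pipes.
\end{remark}

\begin{remark}\label{re:comp}
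When compressors lie in cycles, reference \cite{SK2} removes from the cost every pipe that shares a cycle with a compressor. The remaining pipes are exactly those of the passive blocks. Our upper bounds use only \eqref{eq:relax} and the fact that $\bphi-\tbphi$ is a circulation on the block. With one fixed-pressure node, they therefore hold for the cost of \cite{SK2} under any placement of compressors.
\end{remark}

\section{Limits of Exactness}\label{sec:limits}
We next turn from the size of the gap to exactness, first over all instances on a topology, and then for a single instance.

\subsection{Exactness for All Data}\label{subsec:top}
One may hope to handle overlapping cycles by reweighting the pipes in $r$, or by changing the norm. Call a function $F:\mathbb{R}^N\to\mathbb{R}$ a \emph{universal cost} for $\mcG$ if \eqref{eq:G2} with objective $F(\tbpsi)$ is exact on every instance. The function may depend on $\mcG$, the compression ratios, and the reference pressure, but not on $(\ba,\bq)$. It need not be convex or continuous. Let $\mcG_0$ be the graph obtained by merging each bundle of parallel pipes into one edge.

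\begin{theorem}\label{th:universal}
Under Assumption~\ref{as:1}:

a) A universal cost exists if and only if $\mcG_0$ is a cactus.

b) The cost $r$ is universal if and only if $\mcG_0$ is a cactus and, along each cycle of $\mcG_0$, all bundles have the same size.
\end{theorem}

On graphs without parallel pipes, the cost of \cite{SK1} is hence universal whenever any cost is. Sufficiency in Theorem~\ref{th:universal} is essentially \cite[Th.~2]{SK1}; the new part is necessity. The proof, given in the appendix, arranges four pressure vectors in a circle so that each is a relaxed point for an instance solved by the next. Cacti also characterize a different, polyhedral property of linear flows~\cite{brand}.

Independence from the data is essential. Without compressors, a relaxed point obeys $\bq^\top\tbpsi=\tbphi^\top\tbdel\geq\sum_\ell a_\ell|\tilde\phi_\ell|^3$. A cost that knows $\bq$ can thus exploit the energy principle; see \cite{SK2}, \cite{tasseff} for formulations based on that principle.

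\subsection{Exactness for Given Data}\label{subsec:inst}
Theorem~\ref{th:universal} leaves room for exactness on particular instances. Consider a GN without compressors, or a passive block, whose GF flows are all nonzero. Orient its pipes so that $\bphi>\bzero$, and set $\bR:=\diag(2a_\ell\phi_\ell)$. Let $\by$ be the unique solution of
\begin{equation}\label{eq:y}
\bA^\top\by=\bA^\top\bone,\qquad\bR\by\in\range(\bA).
\end{equation}
This is the electric current under resistances $\bR$ when each node injects its out-degree minus its in-degree. Auxiliary currents are a known tool for predicting Braess' paradox locally~\cite{manik}. Here $\by$ also serves as a global certificate, akin to those in sparse recovery~\cite{fuchs}.

\begin{theorem}\label{th:cert}
a) If $y_j<0$ for some pipe $j$, then $r^\star<r(\bpsi)$.

b) Suppose $\by>\bzero$. Let $(\tbphi,\tbpsi)\neq(\bphi,\bpsi)$ be feasible for \eqref{eq:G2}, with $\tilde\delta_\ell\geq0$ whenever $y_\ell>2$. Then $r(\tbpsi)>r(\bpsi)$.

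In particular, the GF solution is a strict local minimizer if $\by>\bzero$, and \eqref{eq:G2} is exact if $0<y_\ell\leq2$ for all $\ell$.
\end{theorem}

\begin{proof}
a) Increase $a_j$ slightly. By the implicit function theorem, the GF solution moves smoothly, and it remains feasible for \eqref{eq:G2} under the original frictions. Its derivatives satisfy $\dot{\bdel}=\bR\dot{\bphi}+\phi_j^2\mathbf{e}_j$, where $\dot{\bphi}$ is a circulation and $\mathbf{e}_j$ is the $j$-th canonical vector. From \eqref{eq:y}, the cost has derivative $\bone^\top\dot{\bdel}=\by^\top\dot{\bdel}=y_j\phi_j^2<0$.

b) We claim that every pipe satisfies
\begin{equation}\label{eq:tangent}
|\tilde\delta_\ell|+(y_\ell-1)\tilde\delta_\ell\geq y_\ell\big[\delta_\ell+2a_\ell\phi_\ell(\tilde\phi_\ell-\phi_\ell)\big].
\end{equation}
If $\tilde\delta_\ell\geq0$, the two sides differ by
\[y_\ell\big[(\tilde\delta_\ell-a_\ell\tilde\phi_\ell^2)+a_\ell(\tilde\phi_\ell-\phi_\ell)^2\big]\]
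which is positive unless $(\tilde\phi_\ell,\tilde\delta_\ell)=(\phi_\ell,\delta_\ell)$. If $\tilde\delta_\ell<0$, the left side is $(2-y_\ell)|\tilde\delta_\ell|\geq0$, while the right side is negative since $\tilde\phi_\ell\leq0$. Thus \eqref{eq:tangent} holds, and strictly so for some pipe. By \eqref{eq:y}, the left sides sum to $r(\tbpsi)$ and the right sides to $\by^\top\bdel=r(\bpsi)$.
\end{proof}

The test uses the GF solution, so it explains exactness rather than replacing a solver. When $\by>\bzero$ but some entries exceed $2$, no efficient test exists unless $\mathsf{P}=\mathsf{NP}$, as shown in the appendix.

\begin{theorem}\label{th:hard}
Fix $\epsilon\in(0,1)$. Consider instances without compressors, given along with their rational GF solution, and having $\by>\bzero$. It is NP-hard to distinguish the instances with $r(\bpsi)\geq P^{1-\epsilon}r^\star$ from those on which \eqref{eq:G2} is exact.
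\end{theorem}

Deciding exactness is therefore coNP-hard. Moreover, it is NP-hard to approximate $r^\star$ within $P^{1-\epsilon}$ for any $\epsilon$, although the equations being relaxed amount to a convex problem. The exponent is optimal, since $r(\bpsi)$ approximates $r^\star$ within $b/2\leq P/2$ on a meshed GN. This parallels the result of \cite{rough} for selfish routing, where keeping the entire network is an optimal approximation algorithm.

\section{An Illustrative Example}\label{sec:example}
The following family can be verified by hand. Node $1$ injects $\gamma>2k$ units, node $3$ withdraws them, and node $2$ is a junction. Pipes $(1,3)$ and $(1,2)$ have unit friction. Nodes $2$ and $3$ are joined by $k$ parallel pipes of friction $\gamma(\gamma-2k)$, so that $b=k+1$. The GF flows are $\gamma-k$ on $(1,3)$, $k$ on $(1,2)$, and $1$ on each parallel pipe. Hence,
\[r(\bpsi)=(\gamma-k)^2+k^2+k\gamma(\gamma-2k).\]
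The relaxation can send all gas through $(1,3)$ and set $\tilde\psi_2=\tilde\psi_3$, at cost $2\gamma^2$. The ratio of the two costs tends to $b/2$ as $\gamma$ grows, even though there is a single source and a single sink. For $k=2$ and $\gamma=20$, the costs are $968$ and $800$. Solving \eqref{eq:y} gives $y_{(1,2)}=-31/45$, which flags the pipe that has been shut.

\section{Conclusions}
With no compressors in cycles, the worst-case gap of the pressure-drop cost is a graph invariant given by \eqref{eq:blocks} and \eqref{eq:formula}. Half the largest bond is its sharp bound on meshed networks. Up to parallel pipes, cacti are the exact limit for all data-independent costs on pressures. Beyond them, exactness can be certified on some instances but is coNP-hard to decide. Sharp gaps with several fixed-pressure nodes, or with the pipes of compressor cycles kept in the cost, are not addressed here.

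\appendix
\subsection{Proof of Lemma~\ref{le:bond}}
a) Let $\mcS_1$ be the component of $m$ in the subgraph induced by $\{i:\psi_i\geq\psi_m\}$. Let $\mcS_2$ be the component of $n$ after deleting $\mcS_1$ from the graph. All other components attach to $\mcS_1$, so the complement of $\mcS_2$ is connected. Each pipe leaving $\mcS_2$ joins a node of $\mcS_1$ to a node with pressure below $\psi_m$.

b) If $\bdel\neq\bzero$, part a) gives a bond vector $\bz$ with $z_\ell\delta_\ell>0$ on its support. Subtract $\mu\bz$, where $\mu$ is the least $|\delta_\ell|$ on that support. The norm decreases by $\mu\|\bz\|_1$ and the support of $\bdel$ shrinks, so induction applies.

\subsection{Proof of Lemma~\ref{le:avg}}
The pipe law is strictly increasing, so $\phi_\ell-\tilde\phi_\ell=c_\ell(\delta_\ell-g_\ell)$ for some $c_\ell>0$. Let $\bC:=\diag(c_\ell)$. Delete one column of $\bA$ to get $\bar\bA$, and write $\bdel=\bar\bA\bx$. Because $\bphi-\tbphi$ is a circulation,
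\[\bar\bA^\top\bC\bar\bA\bx=\bar\bA^\top\bC\bg.\]
A square row submatrix $\bar\bA_\mcT$ has determinant $\pm1$ if $\mcT$ is a spanning tree, and zero otherwise. Let $\bar\bA^i$ be $\bar\bA$ with its $i$-th column replaced by $\bg$, and set $c_\mcT:=\prod_{\ell\in\mcT}c_\ell$. Cramer's rule and the Cauchy--Binet formula give
\[x_i=\frac{\sum_\mcT c_\mcT\det\bar\bA_\mcT\det\bar\bA^i_\mcT}{\sum_\mcT c_\mcT}=\sum_\mcT p_\mcT\big[\bar\bA_\mcT^{-1}\bg_\mcT\big]_i\]
with $p_\mcT$ proportional to $c_\mcT$. The claim follows from $\bar\bA\bar\bA_\mcT^{-1}\bg_\mcT=\bK_\mcT\bg$.

\subsection{Proof of Lemma~\ref{le:real}}
A circulation can be prescribed freely off a spanning tree, which proves the sufficient condition. Given $\bn$, set $\phi_\ell:=n_\ell$ for $\ell\notin\mcE$, and $\phi_\ell:=\tau\sign(\delta_\ell)$ for $\ell\in\mcE$, where $\tau>0$. Define $a_\ell:=|\delta_\ell|/\phi_\ell^2$ and $\bq:=\bA^\top\bphi$. Then $(\bphi,\bdel)$ solves the GF equations.

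The flow $\tbphi:=\bphi-\bn$ satisfies \eqref{eq:mass}. It vanishes off $\mcE$, where \eqref{eq:relax} holds with $\theta_\ell=0$. On $\mcE$, the ratio $a_\ell\tilde\phi_\ell|\tilde\phi_\ell|/\tilde\delta_\ell$ tends to $\delta_\ell/\tilde\delta_\ell\in(0,1)$ as $\tau\to\infty$. Hence \eqref{eq:relax} holds on all pipes for large $\tau$.

\subsection{Proof of Theorem~\ref{th:universal}}
\emph{Sufficiency.} Let $\mcG_0$ be a cactus, and let $F$ sum the absolute drops counting each bundle once. Under the condition in b), the cost $r$ is a positive multiple of $F$ on each passive block. It thus suffices to treat $F$ on one such block, where we view it as a function of drop vectors.

Take a feasible point other than the GF solution, and let $\bg=\bth\odot\tbdel$. Some pipe $j$ has $|g_j|<|\tilde\delta_j|$; otherwise $\bg=\tbdel$, and Lemma~\ref{le:avg} would give $\bdel=\tbdel$ and then $\bphi=\tbphi$. By Lemma~\ref{le:avg} and convexity, it is enough to show that $F(\bK_\mcT\bg)\leq F(\tbdel)$ for all $\mcT$, strictly for some $\mcT$.

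For a single bundle this is immediate, with strictness for $\mcT=\{j\}$. For a cycle of bundles, orient all pipes the same way around. The positive drops of the bundles then add up to $F(\tbdel)/2$, and so do the magnitudes of the negative ones. A spanning tree takes one pipe from all bundles but one, and so
\[F(\bK_\mcT\bg)=\sum_{\ell\in\mcT}|g_\ell|+\Big|\sum_{\ell\in\mcT}g_\ell\Big|=2\max\{g^+,g^-\}\]
where $g^+$ and $g^-$ add up the magnitudes of the positive and negative $g_\ell$ on $\mcT$. Both are at most $F(\tbdel)/2$. Both are strictly smaller if $\mcT$ contains $j$ and omits a bundle whose drop is opposite in sign to $\tilde\delta_j$.

\emph{Necessity in a).} If $\mcG_0$ is not a cactus, some passive block contains three internally disjoint paths between two nodes $u$ and $v$, of which two have interior nodes. Let $X$ and $Y$ be these two interiors, let $U$ consist of $u$ and the interior of the third path, and let $V:=\{v\}$. Attach the remaining nodes of the block one at a time to an adjacent set. This partitions the block into four connected sets. Fix a spanning tree within each set, and one connecting pipe for each of the pairs $XU$, $XV$, $UV$, $UY$, $VY$. Let pipe $XV$ be $\ell_0=(s,t)$ with $s\in X$.

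By the $st$-numbering theorem~\cite{lempel}, the nodes of a 2-connected graph with an edge $st$ can be given distinct values so that $s$ is highest, $t$ is lowest, and every other node has both a higher and a lower neighbor. Let $\bdel^0$ be the drop vector of such values, scaled so that $\delta^0_{\ell_0}=1$. For $i=1,2,3$, define
\[\bdel^i:=\bK_{\mcT_i}(\bth^i\odot\bdel^{i-1}).\]
Tree $\mcT_i$ consists of the four fixed trees and three connecting pipes, while $\bth^i$ is one on the selected pipes and zero elsewhere. The choices and the resulting pressures, up to a constant, are
\begin{center}
\begin{tabular}{clll}
$i$&connecting pipes&selected&on $(X,U,V,Y)$\\\hline
1&$XV,XU,VY$&$XV$&$(1,1,0,0)$\\
2&$XV,UV,UY$&$XV,UY$&$(1,0,0,-1)$\\
3&$XU,UY,VY$&$XU,UY$&$(1,0,-1,-1)$
\end{tabular}
\end{center}
Thus $\delta^3_{\ell_0}=2$. As in the proof of Theorem~\ref{th:formula}, perturb $\bth^1$, $\bth^2$, and $\bth^3$ in turn so that their entries lie in $(0,1)$ and no $\bdel^i$ has a zero entry. For small perturbations, $\delta^3_{\ell_0}>1$ still holds.

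Lemma~\ref{le:real} applies to $(\bdel,\tbdel)=(\bdel^i,\bdel^{i-1})$ since $\mcE$ contains $\mcT_i$. It also applies to $(\bdel,\tbdel)=(\bdel^0,\bdel^3)$. Indeed, now $\ell_0\in\mcE$, and each other pipe lies on a path from $s$ to $t$ that descends in the $st$-numbering and avoids $\ell_0$. Closing these paths through $\ell_0$ and adding the resulting cycle flows gives the required circulation.

Scale all four drop vectors by a common small factor, and extend them to positive pressure vectors $\bpsi^i$ on $\mcG$ as in Section~\ref{sec:model}. The two vectors in each pair differ because $\mcE\neq\emptyset$. A universal cost would then satisfy
\[F(\bpsi^0)>F(\bpsi^1)>F(\bpsi^2)>F(\bpsi^3)>F(\bpsi^0)\]
which is impossible.

\emph{Necessity in b).} By a), graph $\mcG_0$ must be a cactus. Suppose one of its cycles has bundles of sizes $\kappa_1>\kappa_2$, and let a third bundle of that cycle have size $\kappa_3$. Any two of these bundles form a bond. From \eqref{eq:pair}, the gap is at least $(\kappa_1+\kappa_3)/(\kappa_2+\kappa_3)>1$.

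\subsection{Proof of Theorem~\ref{th:hard}}
Given a simple graph $\mcH$ and disjoint nonempty node sets $\mcZ_1$ and $\mcZ_2$, it is NP-complete to decide whether two node-disjoint connected subgraphs contain $\mcZ_1$ and $\mcZ_2$, respectively~\cite{hof}. We may assume that $\mcH$ is connected with $\nu\geq3$ nodes, so that the two subgraphs can be grown into a partition. Fix $s\in\mcZ_1$ and $t\in\mcZ_2$. Add the edge $st$ if it is absent, which does not affect the answer. Call $\mcS$ \emph{admissible} if it is a side of a bond of $\mcH$ with $s\in\mcS$ and $t\notin\mcS$. The proof has four steps.

\emph{Step 1: Encoding.} Let $d_i:=-2$ on $\mcZ_1\setminus\{s\}$, $d_i:=2$ on $\mcZ_2\setminus\{t\}$, $d_s:=2|\mcZ_1|-3$, $d_t:=3-2|\mcZ_2|$, and $d_i:=0$ elsewhere. These numbers sum to zero, and every admissible set has
\[d(\mcS)=-1+2|\mcZ_1\setminus\mcS|+2|\mcZ_2\cap\mcS|.\]
For a yes-input, some admissible set has $d(\mcS)=-1$. For a no-input, all have $d(\mcS)\geq1$.

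Route the injections $d_i$ on a spanning tree containing $st$. This gives integer flows $f_e$ with $|f_e|\leq2\nu$, and $f_e=0$ off the tree. The flow $f_{st}$ equals $d(\mcS)$ for an admissible set. If it is $-1$ the input is already solved, so assume $f_{st}\geq1$.

The tree remains a tree after contracting $st$. We can hence choose heights $h_i\in\{1,\ldots,\nu-1\}$, distinct except for $h_s=h_t$, so that orienting each edge $e\neq st$ downhill gives $f_e\geq0$. Replace each such edge by $\nu^2f_e+1$ parallel \emph{core} pipes, and let $Q$ be their total number. For admissible $\mcS$, the number of core pipes leaving $\mcS$ minus the number entering it is
\begin{equation}\label{eq:count}
\nu^2\big(d(\mcS)-f_{st}\big)+\beta\quad\text{with }|\beta|\leq\nu^2/2.
\end{equation}

\emph{Step 2: The instance.} We may assume that $1/\epsilon$ is an integer. Define
\begin{align*}
\eta&:=1/(4Q),&W&:=(9Q+18)^{1/\epsilon}+2\nu^3,\\
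\Phi&:=2Q+2\nu^3+2,&L&:=W+4\nu^2\Phi^2.
\end{align*}
Add a node $o$, pipes $\ell_1=(o,s)$ and $\ell_2=(s,t)$, and $2W$ parallel \emph{bypass} pipes $(o,t)$. Then $W\leq P=2W+Q+2\leq3W$.

Set $y_\ell:=1$ on core pipes, $y_\ell:=1/2$ on bypass pipes, and $y_\ell:=W+1$ on $\ell_1$ and $\ell_2$. Observe that $\by-\bone$ is a circulation. Define $\psi_i:=\lambda_i:=h_i$ for $i\notin\{s,o\}$, and
\begin{align*}
\psi_s&:=h_t+\frac{\eta\nu^2f_{st}}{W+1},&\psi_o&:=\psi_s+L,\\
\lambda_s&:=h_t+\eta,&\lambda_o&:=\lambda_s+(W+1)L.
\end{align*}
Both $\bdel=\bA\bpsi$ and $\bA\blam$ are positive. Finally, set
\[\phi_\ell:=\frac{y_\ell\delta_\ell}{[\bA\blam]_\ell},\qquad a_\ell:=\frac{\delta_\ell}{\phi_\ell^2},\qquad\bq:=\bA^\top\bphi.\]
Add $6L$ to all entries of $\bpsi$, and let $t$ be the reference node. This instance has polynomial size, and $(\bphi,\bpsi)$ is its GF solution. Since $\bR\by=2\bA\blam$, the positive vector $\by$ solves \eqref{eq:y}.

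By construction, $\phi_{\ell_1}=1$ and $\phi_{\ell_2}=\nu^2f_{st}$. Core flows are within $\eta/(1-\eta)\leq2\eta$ of one, so their deviations total at most $1/2$. The bypass drop $D:=\psi_o-\psi_t$ lies in $[L,L+1]$, and the total bypass flow is
\[\sigma=\frac{WD}{(W+1)L+\eta}\leq1\]
because $W\leq L$. Thus $q_o=1+\sigma\in[1,2]$. Combining these facts with \eqref{eq:count}, both $q(\mcS)$ and $q(\mcS\cup\{o\})$ are within $(\nu^2+3)/2<\nu^2$ of $\nu^2d(\mcS)$. For every admissible $\mcS$, it follows that
\begin{equation}\label{eq:signs}
\sign q(\mcS)=\sign q(\mcS\cup\{o\})=\sign d(\mcS).
\end{equation}

\emph{Step 3: No-inputs are exact.} Let $(\tbphi,\tbpsi)\neq(\bphi,\bpsi)$ be feasible for \eqref{eq:G2}. Three cases arise.

First, suppose $\tilde\psi_s<\tilde\psi_t$. Lemma~\ref{le:bond}a) applied to $\mcH$ gives an admissible $\mcS$ that no gas leaves through a core pipe or through $\ell_2$. If $\tilde\psi_o>\tilde\psi_s$, no gas leaves $\mcS$ through $\ell_1$ either, and so $q(\mcS)\leq0$. Otherwise $\tilde\psi_o<\tilde\psi_t$, no gas leaves $o$ through a bypass pipe, and so $q(\mcS\cup\{o\})\leq0$. Both contradict \eqref{eq:signs}, and this case cannot occur.

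Second, suppose $\tilde\psi_o<\tilde\psi_s$. Then $\tilde\phi_{\ell_1}\leq0$, and the bypass pipes carry at least $q_o\geq2\sigma$ in total. One of them carries at least twice its GF flow, so their common drop is at least $4D$. Therefore,
\[r(\tbpsi)\geq8WD>(2W+1)D+Q\nu\geq r(\bpsi).\]

Third, suppose the drops on $\ell_1$ and $\ell_2$ are both nonnegative. These are the only pipes with $y_\ell>2$, so Theorem~\ref{th:cert} yields $r(\tbpsi)>r(\bpsi)$.

\emph{Step 4: Yes-inputs have a large ratio.} Let $\mcS$ be admissible with $d(\mcS)=-1$. Form a spanning tree from $\ell_1$, $\ell_2$, and core pipes spanning each side of the bond. Let $\tbphi$ route $\bq$ on this tree. Each tree flow is the net injection of a node set, so its magnitude is at most $\|\bphi\|_1\leq\Phi$. Define $\tbpsi$ by setting $\tilde\psi_o=\tilde\psi_t=\psi_t$ and imposing \eqref{eq:wey} on all tree pipes except $\ell_2$.

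Since $a_{\ell_1}=L$ and $\tilde\phi_{\ell_1}=q_o$, we get $\tilde\psi_t-\tilde\psi_s=Lq_o^2\in[L,4L]$. From \eqref{eq:signs}, the flow $\tilde\phi_{\ell_2}=q(\mcS\cup\{o\})$ is negative. Because $a_{\ell_2}\leq1$ and $\Phi^2\leq L$, pipe $\ell_2$ satisfies \eqref{eq:relax}. Pipes off the tree carry no flow, and so the point is feasible.

Core frictions are at most $4\nu$. Pressures in $\mcS$ are thus within $4\nu^2\Phi^2\leq L$ of $\tilde\psi_s$, and those on the other side are within $L$ of $\tilde\psi_t$. Hence all pressures are positive, and all drops have magnitude at most $6L$. The bypass drops vanish, so $r^\star\leq6L(Q+2)$. Since $r(\bpsi)\geq2WL$ and $P^\epsilon\geq W^\epsilon\geq9Q+18$, we conclude that
\[\frac{r(\bpsi)}{r^\star}\geq\frac{W}{3Q+6}\geq\frac{P}{9Q+18}\geq P^{1-\epsilon}.\]

\begin{thebibliography}{20}
\bibitem{misra} S. Misra, M. Vuffray, and M. Chertkov, ``Maximum throughput problem in dissipative flow networks with application to natural gas systems,'' arXiv:1504.02370, 2015.
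\bibitem{borraz} C. Borraz-S\'anchez, R. Bent, S. Backhaus, H. Hijazi, and P. Van Hentenryck, ``Convex relaxations for gas expansion planning,'' \emph{INFORMS J. Comput.}, vol.~28, 2016.
\bibitem{raheli} E. Raheli, Y. Werner, and J. Kazempour, ``Flexibility of integrated power and gas systems: Gas flow modeling and solution choices matter,'' arXiv:2311.05744, 2023.
\bibitem{SK1} M. K. Singh and V. Kekatos, ``Natural gas flow equations: Uniqueness and an MI-SOCP solver,'' arXiv:1809.09025, 2018.
\bibitem{SK4} M. K. Singh and V. Kekatos, ``Optimal scheduling of water distribution systems,'' arXiv:1806.07988, 2018.
\bibitem{SK2} M. K. Singh and V. Kekatos, ``Natural gas flow solvers using convex relaxation,'' \emph{IEEE Trans. Control Netw. Syst.}, 2020, arXiv:1906.01711.
\bibitem{SK3} M. K. Singh and V. Kekatos, ``On the flow problem in water distribution networks: Uniqueness and solvers,'' \emph{IEEE Trans. Control Netw. Syst.}, 2021, arXiv:1901.03676.
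\bibitem{calvert} B. Calvert and G. Keady, ``Braess's paradox and power-law nonlinearities in networks,'' \emph{J. Austral. Math. Soc. Ser. B}, vol.~35, 1993.
\bibitem{kelner} J. Kelner and P. Maymounkov, ``Electric routing and concurrent flow cutting,'' arXiv:0909.2859, 2009.
\bibitem{gross} M. Gro{\ss}, M. E. Pfetsch, L. Schewe, M. Schmidt, and M. Skutella, ``Algorithmic results for potential-based flows: Easy and hard cases,'' \emph{Networks}, vol.~73, 2019.
\bibitem{rock} R. T. Rockafellar, \emph{Network Flows and Monotropic Optimization}. Wiley, 1984.
\bibitem{biggs} N. Biggs, ``Algebraic potential theory on graphs,'' \emph{Bull. London Math. Soc.}, vol.~29, 1997.
\bibitem{bental} A. Ben-Tal and M. Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol.~139, 1990.
\bibitem{brand} R. Brandenberg and P. Stursberg, ``Extremal solutions for network flow with differential constraints: A generalization of spanning trees,'' arXiv:2308.07396, 2023.
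\bibitem{tasseff} B. Tasseff, R. Bent, M. A. Epelman, D. Pasqualini, and P. Van Hentenryck, ``Exact mixed-integer convex programming formulation for optimal water network design,'' arXiv:2010.03422, 2020.
\bibitem{manik} D. Manik, D. Witthaut, and M. Timme, ``Predicting Braess' paradox in supply and transport networks,'' arXiv:2205.14685, 2022.
\bibitem{fuchs} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{rough} T. Roughgarden, ``On the severity of Braess's paradox: Designing networks for selfish users is hard,'' \emph{J. Comput. Syst. Sci.}, vol.~72, 2006.
\bibitem{lempel} A. Lempel, S. Even, and I. Cederbaum, ``An algorithm for planarity testing of graphs,'' in \emph{Theory of Graphs}. Gordon and Breach, 1967.
\bibitem{hof} P. van 't Hof, D. Paulusma, and G. J. Woeginger, ``Partitioning graphs into connected parts,'' \emph{Theor. Comput. Sci.}, vol.~410, pp.~4834--4843, 2009.
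\end{thebibliography}
\end{document}
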